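\documentclass[12pt,draftclsnofoot,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pf}{\mathbb{P}_{\mathrm f}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Invisible Flow Fingerprints on Heavily Loaded Routes of Exponential Queues: Three Bottlenecks Set the Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Identifiers hidden in packet timings can link the two ends of encrypted flows. We ask how many flows can be linked invisibly when the network is heavily loaded. Alice causally delays the packets of $m$ independent unit-rate Poisson flows during $[0,T]$, while Willie watches all of them. Each flow then crosses its own route, a fixed number of initially empty exponential-server queues without cross traffic. Bob, who shares a key with Alice, decodes each flow separately. The spare capacity of the $j$th slowest queue is either of order $T^{-\gamma_j}$ with $0\le\gamma_j<1/2$, or zero, in which case the queue is \emph{saturated} and $\gamma_j=1/2$. Let $\alpha=3-2(\gamma_1+\gamma_2+\gamma_3)$, with absent queues counted as zero. There are three scenarios. 1) With at most one saturated queue, the optimal number of flows is $T^{\alpha+o(1)}$. 2) With exactly two, there is no sharp threshold: for $m=T^a$ and $0<a<\alpha$, the least limiting failure probability is exactly $e^{1-\alpha/a}$. 3) With $h\ge3$, the optimal number lies between $(\log T)^{1-o(1)}$ and $(\log T)^{h/(h-2)+o(1)}$. We also show that, at the level of exponents, three equal unsaturated queues protect flows as well as any lossless per-flow route that holds equally many packets.
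\end{abstract}

\section{Introduction}
An anonymity network hides which of its inputs is connected to which output. Flow fingerprinting attacks this protection by writing an identifier into the packet timings of each entering flow and reading it at the exit~\cite{hb}. The fingerprint must survive the queueing delays of the network, and it must not alert a warden.

Soltani, Goeckel, Towsley, and Houmansadr~\cite{source} gave provable guarantees for this problem. In their model Alice delays the packets of $m$ Poisson flows, Willie observes the result, and Bob decodes each flow after an exponential-server queue. They fingerprint all the flows in time $T$ when $m$ is of order $T/\log T$, and the journal version~\cite{journal} has the same order. Both results are constructions, and we know of no published upper bound on $m$. Their schemes build on the timing capacity of a queue~\cite{av} and on covert buffering~\cite{poisson}. Related work treats timing channels through queues in tandem~\cite{sv,mom}, covert signaling through queues~\cite{mu}, and the stability of a causal embedder's buffer~\cite{cao}.

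The stability condition in~\cite{source} allows a queue to be fully loaded, but the guarantee becomes empty there. Section~V-C of~\cite{source} proposes replacing each queue by several in tandem. Slower servers and more hops are also the obvious defenses for a network operator. This raises the question studied here: how does the number of invisibly fingerprintable flows depend on the loads along a route, as they approach or reach one?

We answer it for routes of fixed length that start empty and carry no interfering flows, with each flow decoded separately as in~\cite{source}. The exponent depends on the route only through its three slowest queues. For $H$ equal queues and a tolerated failure probability $\zeta\in(0,1)$, Theorems~\ref{t1}--\ref{t3} give the following numbers of flows, up to $o(1)$ in the exponents.
\begin{center}
\begin{tabular}{l|ccc}
Service rate / flow rate & $H=1$ & $H=2$ & $H\ge3$\\ \hline
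$1+T^{-\gamma}$, $0\le\gamma<1/2$ & $T^{3-2\gamma}$ & $T^{3-4\gamma}$ & $T^{3-6\gamma}$\\
$1$ & $T^2$ & $T^{1/(1+\log(1/\zeta))}$ & $\log T$ to $(\log T)^{H/(H-2)}$
\end{tabular}
\end{center}
Thus even a fully loaded single queue admits far more than $T/\log T$ flows, whereas three such queues admit only polylogarithmically many.

The converses rest on two ideas. Willie can simulate the route and test for missing packets at the times when it is nearly empty. At other times, a coupling absorbs Alice's delays into the service noise. The main construction keeps the two phases of~\cite{source,poisson}, but Alice follows her codeword only in bursts. Using a queue as the encoder is an idea of Ezzeddine and Moulin~\cite{em}, and the use of reversibility in timing channels goes back to~\cite{av}.

Section~\ref{s:model} gives the model and four facts about tandem queues. Sections~\ref{s:one}--\ref{s:three} treat the three scenarios. Section~\ref{s:disc} interprets the results and extends the construction to arbitrary routes, and Section~\ref{s:con} concludes.

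\section{System Model, Definitions, and Metrics}\label{s:model}
\subsection{System Model}
The flows $A_1,\dots,A_m$ are independent Poisson counting processes of equal rate, which we take to be one. Alice and Bob share a key $K$ of any size, independent of the traffic and unknown to Willie. By time $t$ Alice has released $X_i(t)\le A_i(t)$ packets of flow $i$, in order. Her decisions may depend on $K$, on private randomness, and on all arrivals up to $t$. Her \emph{backlog} is $B_i=A_i-X_i$. As in~\cite{source}, it need not be zero at time $T$. Willie observes $X_1,\dots,X_m$ on $[0,T]$.

Each flow enters its own route of $H$ initially empty FIFO queues in tandem. Server $j$ has an independent Poisson clock $S_j$ of rate $\mu_j=1+s_j$. At each tick it passes on one packet if it has one. The \emph{slack} $s_j$ is either $c_jT^{-\gamma_j}$, with $c_j>0$ and $0\le\gamma_j<1/2$, or zero. In the second case the queue is \emph{saturated} and we set $\gamma_j=1/2$. The numbers $H,c_j,\gamma_j$ are fixed and are the same on all routes. Bob observes the output $Y_i$ on $[0,T]$ and guesses its index by a rule $\phi(K,Y_i)$.

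By Weber's theorem~\cite{weber}, for an arbitrary input, the law of the output of initially empty exponential-server queues in tandem does not depend on their order. We therefore assume $s_1\le\dots\le s_H$. We put $\gamma_j=0$ for $j>H$ and
\[
\alpha=3-2(\gamma_1+\gamma_2+\gamma_3).
\]

\subsection{Definitions}
A scheme specifies Alice's and Bob's rules for each $T$. Limits are taken as $T\to\infty$. We write $\Pb_0$ and $\E_0$ when Alice is inactive, that is, when $X_i=A_i$.

\begin{definition}(Invisibility) A scheme is \emph{invisible} if Willie's least error probability, with equal priors, tends to $1/2$. Equivalently, the total variation distance between the laws of $(X_i)_{i\le m}$ and $(A_i)_{i\le m}$ tends to zero.
\end{definition}
\begin{definition}(Reliability) The \emph{failure probability} is $\Pf=\frac1m\sum_i\Pb(\phi(K,Y_i)\ne i)$.
\end{definition}

In our constructions all flows have the same failure probability. Logarithms are natural, $L=\log T$, and $\Lambda=L^{3/2}$. The abbreviation w.h.p.\ means with probability tending to one. The positive constants $c,C$ may change from line to line but do not depend on $T$ or $m$, and $\eta>0$ is a small fixed number.

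\subsection{Facts About Tandem Queues}
Let $Q_j$ be the length of queue $j$, and let $N$ be the total length of the queues under consideration. We use two standard monotonicity properties. With the same input and clocks, the vector $Q$ is increasing in its initial value. Adding ticks increases all departure counts, and so decreases $Q_1$ and $N$. The input below is unit-rate Poisson unless stated otherwise.

\begin{fact}\label{f1}
For any input $X$ and any initial state,
\begin{equation}\label{e:low}
Y(t)\ge\inf_{u\le t}\{X(u)+t-u\}-2\sum_j\sup_{u\le t}|S_j(u)-\mu_ju|.
\end{equation}
For Poisson input, $\Pb(\sup_{u\le t}N(u)>N(0)+x\sqrt t)\le C/x^2$.
\end{fact}
\begin{proof}
Let $u$ be the last time before $t$ at which queue $j$ was empty, or $0$ if there is none. Its departures up to $t$ are at least its arrivals up to $u$ plus $S_j(t)-S_j(u)$. Induction on $j$ and $\mu_j\ge1$ give~\eqref{e:low}. Doob's inequality gives the second claim.
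\end{proof}

\begin{fact}\label{f2}
(a) If the slacks are positive and bounded, then in the stationary route the $Q_j$ are independent with $\Pb(Q_j\ge n)=\mu_j^{-n}$, each queue is a stationary $M/M/1$ queue, and the output is unit-rate Poisson. Queue $j$ stays nonempty on a given interval of length $u$ with probability at most $Ce^{-cs_j^2u}$.

(b) Let $\Pb'$ be the law obtained by replacing zero slacks with $T^{-1/2}$. For any input, $\Pb(E)\le C\,\Pb'(E)^{1/2}$ for every event $E$ concerning the key and one flow on $[0,T]$.

(c) From the empty state, w.h.p.\ $s_jQ_j(t)\le L^2$ for all $j$ and all $t\le T$.
\end{fact}
\begin{proof}
The first sentence of (a) is Burke's theorem~\cite[Ch.~2]{kelly}. If queue $j$ stays nonempty, then either it starts with at least $s_ju/2$ packets, or its ticks exceed its arrivals by at most $s_ju/2$. The geometric tail and a Chernoff bound complete (a).

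For (b), the likelihood ratio of each altered clock has second moment at most $e$ under $\Pb'$. Apply the Cauchy--Schwarz inequality.

For (c), use (b) and compare with the stationary route. There, with $n=\lfloor L^2/s_j\rfloor$, both $\Pb(Q_j>n)$ and the rate of jumps from $n$ to $n+1$ are at most $\mu_j^{-n}\le e^{-cL^2}$.
\end{proof}

\begin{fact}\label{f3}
For $h$ saturated queues, the transition probabilities of $Q$ satisfy $p_t(q,q')\le Ct^{-h/2}$.
\end{fact}
\begin{proof}
We use Nash's argument~\cite{nash}. All transitions have rate one, and a state $q$ has $1+|\{j:q_j>0\}|$ incoming and equally many outgoing transitions. So counting measure is invariant, and $p=p_t(q,\cdot)$ satisfies
\[
\tfrac{d}{dt}\|p\|_2^2=-\sum_{q'\to q''}(p(q')-p(q''))^2.
\]
The ends of a lattice edge in direction $j$ are joined by an arrival followed by services at $1,\dots,j-1$. Hence the sum is at least $c\|\nabla p\|_2^2$. Nash's inequality $\|f\|_2^{2+4/h}\le C\|\nabla f\|_2^2\|f\|_1^{4/h}$ on $\mathbb Z^h$~\cite[Sec.~14]{woess} holds on the orthant by reflection. Integrating gives $\|p\|_2^2\le Ct^{-h/2}$. The reversed chain gives the same bound for $p_t(\cdot,q')$. Now apply Cauchy--Schwarz at time $t/2$.
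\end{proof}

\begin{fact}\label{f4}
Consider two saturated queues. Fix $0<y<x<z$, and let $\sigma(x)$ be the first time at which $N\ge T^x$. The following hold uniformly in the initial state.

(a) If $N(0)\le T^y$, then $\log\sigma(x)/L\to2x$ in probability.

(b) If $N(0)=\lceil T^x\rceil$, the probability that $N\le T^y$ at some time before $\sigma(z)$ tends to $(z-x)/(z-y)$.

(c) If $N(0)\le T^y$, then w.h.p.\ $\int_0^{T^{2z}}(T^y+N)^{-2}dt\ge\Lambda+1$.
\end{fact}
\begin{proof}
Fact~\ref{f3} gives $\Pb(N(t)<T^x)\le CT^{2x}/t$. With Fact~\ref{f1}, this proves (a).

For the rest we discretize the harmonic function of Varadhan and Williams~\cite{vw}. Put
\[
\chi=(Q_1+\tfrac12)+(Q_2+\tfrac12)e^{i\pi/3},\qquad f=\tfrac2{\sqrt3}\operatorname{Re}(e^{i\pi/6}\log\chi).
\]
Then $f=\log(1+N)+O(1)$, and its jumps are $O((1+N)^{-1})$. An arrival and the two services move $\chi$ by $1,\omega,\omega^2$, where $\omega=e^{2\pi i/3}$. These steps sum to zero, and so do their squares. The three increments of $f$ therefore sum to $O((1+N)^{-3})$.

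On the boundary one step is missing. By the midpoint rule its increment is, up to $O((1+N)^{-3})$, a multiple of the real part of
\[
\frac{e^{i\pi/6}\omega}{(Q_2+1)e^{i\pi/3}}\quad\text{if }Q_1=0,\qquad \frac{e^{i\pi/6}\omega^2}{Q_1+1/2}\quad\text{if }Q_2=0.
\]
Both numbers are purely imaginary. So $f$ has drift $O((1+N)^{-3})$ everywhere.

In (b), $N$ leaves $(T^y,T^z)$ before time $T^{3z}$ w.h.p. By Fact~\ref{f3}, the expected absolute drift accumulated until the earlier of these times is at most $CL\sum_{n>T^y}n^{-2}=o(1)$. Optional stopping for the bounded process $f/L$ proves (b).

In (c), choose $x<z'<z$. By (a), $\sigma(z')<T^{2z}$ w.h.p. Between $\sigma(x)$ and the next exit of $N$ from $(T^y,T^{z'})$, the function $f$ changes by at least $cL$. Stop this stretch early if it accumulates $\Lambda+1$ of the integral. The stopped change of $f$ has total drift $O(\Lambda T^{-y})$ and a martingale part of variance $O(\Lambda)=o(L^2)$. So the early stop occurs w.h.p.
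\end{proof}

\section{Scenario 1: At Most One Queue Is Saturated}\label{s:one}
In this scenario the number of flows has a sharp exponent.

\begin{thm}\label{t1}
In the setting of Section~\ref{s:model}, suppose that at most one queue is saturated. If $m\le T^a$ with $a<\alpha$, some invisible scheme has $\Pf\to0$. If $m\ge T^a$ with $a>\alpha$, every invisible scheme has $\Pf\to1$.
\end{thm}

We first prove three lemmas, which the later scenarios also use.

\subsection{A Bound on Every Scheme}
Fix $h\le H$. In this subsection $N=Q_1+\dots+Q_h$ and
\[
w=\frac{\one\{Q_1=0\}+s_1}{(1+N)^2}.
\]
Let $\Gamma=1$ if the first $h$ queues are saturated, and $\Gamma=L^2$ otherwise. Divide $[0,T]$ into the $O(L)$ epochs $I_0=[0,1]$ and $I_k=(2^{k-1},2^k]\cap[0,T]$.

\begin{lem}\label{l1}
For any route, let the numbers $g_k>0$ satisfy
\begin{equation}\label{e:caps}
\Gamma^2\sum_k2^k\Big(\sum_{j\ge k}g_j\Big)^2=o(m),
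\end{equation}
and let $P_g=\Pb_0(\int_{I_k}w\,dt>g_k\text{ for some }k)$. Then every invisible scheme has $1-\Pf\le P_g+o(1)$.
\end{lem}
\begin{proof}
Bob can simulate the queues after the $h$th, so we may assume $H=h$. Put $\Psi_i=\Gamma\int_0^Tw_iB_i\,dt$ and fix $\delta\in(0,1)$.

(\emph{Willie's test}) Let $\hat w_i$ be $w_i$, switched off in epoch $k$ once its integral over that epoch reaches $g_k$. For $t\in I_k$ put
\[
R_i(t)=\sum_{j\ge k}g_j-\int_{I_k\cap[0,t]}\hat w_i\,du.
\]
This process is predictable and nonnegative, and over any interval it falls by at least the integral of $\hat w_i$. Summing over the intervals in which Alice holds each packet gives
\[
\sum_i\int_0^T\hat w_iB_i\,dt\le\sum_i\int_0^TR_i\,(dA_i-dt)-\sum_i\int_0^TR_i\,(dX_i-dt).
\]
Since Alice is causal, the first sum on the right consists of orthogonal martingales. By~\eqref{e:caps}, its second moment is $o(m^2/\Gamma^2)$. The second sum obeys the same bound under $\Pb_0$. It is a function of Willie's observations and of independent clocks, so by invisibility it is $o(m/\Gamma)$ in probability also when Alice is active. Invisibility further gives $\Pb(\int\hat w_i\ne\int w_i)\le P_g+o(1)$, uniformly in $i$. Hence
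\begin{equation}\label{e:psi}
\frac1m\sum_i\Pb(\Psi_i\ge\delta)\le P_g+o(1).
\end{equation}

(\emph{A shadow route}) Fix a flow and drop its index. Run a shadow route whose input is the undelayed flow $A$. It uses the clocks of the real route, with some ticks deleted. We will make the two outputs equal while deleting so few ticks that the shadow clocks remain nearly Poisson.

Let $Z_j$ be the number of departures from shadow queue $j$ minus the number from real queue $j$. Put $Z_0=B$ and $Z_{h+1}=0$. Shadow queue $j$ has length $Q_j+Z_{j-1}-Z_j\ge0$. We will delete a tick of $S_j$ only when $Z_j>0$ and $Q_j>0$. So for $1\le j\le h$, the value $Z_j$ changes only at ticks of $S_j$, in one of three ways:
\begin{itemize}
\item[(i)] it rises by one, which requires $Q_j=0$ and $Z_j<Z_{j-1}$;
\item[(ii)] it falls by one because only the shadow queue is empty, which requires $Z_j>Z_{j-1}$;
\item[(iii)] it falls by one because the tick is deleted.
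\end{itemize}
In particular $Z_j\ge0$.

(\emph{Weights}) Put $x_1=Q_1+B$ and $x_j=Q_j$ for $j\ge2$. Alice's releases do not change $x$. Define
\[
\ell_h=1,\qquad\ell_{j-1}=\sqrt{\ell_j^2+x_j^2}+(2h-2j+1)x_j .
\]
Then $\ell_j$ depends only on $x_{j+1},\dots,x_h$ and is of order $1+x_{j+1}+\dots+x_h$. Write $\partial_i=\partial/\partial x_i$ and $\partial_{h+1}=0$. The chain rule gives, for $j<i\le h$,
\[
0\le\partial_i\ell_j\le C\ell_{i-1}/\ell_j,\qquad\partial_{j+1}\ell_j\le2h-2j,\qquad(\partial_i-\partial_{i+1})\ell_j\ge\one\{i=j+1\}.
\]
By downward induction, the second derivatives of $\ell_j$ are $O(1/\ell_j)$.

Let $e_i=\one\{Q_i=0\}$, with $e_0=e_{h+1}=0$ and $\mu_0=1$. Up to second derivatives, the drift $\mathcal Lg$ of a function $g(x)$ is
\[
\sum_i(\mu_{i-1}-\mu_i)\partial_ig+\sum_i\mu_ie_i(\partial_i-\partial_{i+1})g .
\]
Suppose that $s_jQ_j\le\Gamma$ for all $j$. As the slacks are increasing, $|\mu_{i-1}-\mu_i|\le s_i$ and $s_i\ell_{i-1}\le C(\Gamma+s_1B\one\{i=1\})$. Therefore
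\[
\mathcal L\ell_j^{-2}\le2\ell_j^{-3}(2h\mu_je_j-\mu_{j+1}e_{j+1})+C\ell_j^{-4}(\Gamma+s_1B\one\{j=0\}).
\]
For $1\le j\le h$ define
\[
v_j=4^{-j}\sum_{i=0}^j(2h)^{-i}\ell_i^{-2},
\]
which is of order $\ell_j^{-2}$. In $\mathcal Lv_j$ the boundary terms combine into multiples of $e_i(\ell_i^{-3}-\ell_{i-1}^{-3})$, plus one nonpositive term. These multiples vanish for $i\ge2$, since $Q_i=0$ implies $\ell_{i-1}=\ell_i$. For $i=1$ the multiple is at most $Ce_1B\ell_1^{-4}$. We obtain
\begin{gather}
\mathcal Lv_j\le C\Gamma v_j^2+Cv_jwB,\label{e:v1}\\
v_1\le Cw\ \text{ if }Q_1=0,\qquad v_{j-1}\ge2v_j\ \text{ if }Q_j=0,\ j\ge2.\label{e:v2}
\end{gather}
Moreover, a jump changes each $v_j$ by at most a constant factor $M\ge1$ in either direction.

(\emph{Deletion rule}) Define the potential
\[
V=\sum_{j=1}^hW_jv_j,\qquad W_j=Z_j^2+(Z_j^2-Z_{j+1}^2)_+ .
\]
Let $\theta=1/(2M^2)$. At each time choose $k\in\{1,\dots,h\}$ to maximize $\theta^kZ_kv_k$, and put $d=Z_kv_k$. Then $d\le V$, and $Z_jv_j\le Cd$ for all $j$. If $Q_k>0$, delete a tick of $S_k$ with probability $\rho=\kappa\Gamma d$, where the constant $\kappa$ is chosen below.

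Let $c_0=\min\{1/(2\kappa),(8h)^{-h}\}$. Stop deleting at the first time $\tau$ at which
\[
t=T,\quad\text{or}\quad V\ge c_0/\Gamma,\quad\text{or}\quad\Gamma\int_0^twB\,du=\delta,\quad\text{or}\quad\max_js_jQ_j>\Gamma.
\]
While $V<c_0/\Gamma$ we have $\rho\le1/2$, and also $Z_h=0$, because $v_h\ge(8h)^{-h}$.

Write a jump of $V$ before $\tau$ as $\sum_jW_j\Delta v_j+\sum_jv_j^{\rm new}\Delta W_j$. By~\eqref{e:v1}, the first sum has drift at most $C_1\Gamma d^2+CwB$, where $C_1$ does not depend on $\kappa$. We bound the second sum in each case.

In case (i) the weights do not change. If $j\ge2$, the sum is at most $(2Z_j+1)(2v_j-v_{j-1})$, which is nonpositive by~\eqref{e:v2}. If $j=1$, then $Z_1<B$, and the sum is at most $4Bv_1\le CwB$.

In cases (ii) and (iii), $W_j$ falls by at least $2Z_j-1$. If $j\ge2$, then $W_{j-1}$ is unchanged when $Z_{j-1}<Z_j$, and rises by $2Z_j-1$ otherwise. So the sum is nonpositive in case (ii).

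For case (iii), suppose $d>0$. If $k\ge2$, the choice of $k$ implies that $Z_{k-1}<Z_k$ or $v_{k-1}\le\theta v_k$. Either alternative forces $Q_k>0$: the first because the shadow length is nonnegative, and the second by~\eqref{e:v2}. The second also gives $v_{k-1}^{\rm new}\le v_k^{\rm new}/2$. So a deletion contributes at most $-d/(2M)$. The same bound holds if $k=1$ and $Q_1>0$. If $k=1$ and $Q_1=0$, nothing is deleted, but then $Z_1\le B$ and $\Gamma d^2\le d\le CwB$.

With $\kappa=2M(C_1+1)$, the drift of $V$ before $\tau$ is therefore at most $-\Gamma d^2+CwB$. Since $V(0)=0$,
\[
\E V(\tau)+\Gamma\,\E\int_0^\tau d^2\,dt\le C\delta/\Gamma .
\]
It follows that $\Pb(V(\tau)\ge c_0/\Gamma)\le C\delta$ and $\E\int_0^\tau\rho^2dt\le C\delta$. By Fact~\ref{f2}(c) and invisibility, the two outputs differ with probability at most $\Pb(\Psi\ge\delta)+C\delta+o(1)$.

(\emph{Conclusion}) Deletion changes the intensity of a clock from $\mu_k$ to $\mu_k(1-\rho)$. By Girsanov's theorem for point processes~\cite[Ch.~VI]{bremaud}, the joint law of the key, $A$, and the shadow clocks has relative entropy at most
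\[
\E\int_0^\tau\mu_k\{(1-\rho)\log(1-\rho)+\rho\}\,dt\le C\delta
\]
from the law with independent Poisson clocks. Under the latter law, the shadow output $Y^\circ$ is independent of $K$, and its distribution does not depend on the flow. Pinsker's inequality gives
\[
\Pb(\phi(K,Y_i)=i)\le\Pb(\phi(K,Y^\circ)=i)+\Pb(\Psi_i\ge\delta)+C\sqrt\delta+o(1).
\]
Average over $i$, use~\eqref{e:psi}, and let $\delta\downarrow0$. This gives $1-\Pf\le P_g+1/m+o(1)$, which is the claim when $m\to\infty$. Along a subsequence with $m$ bounded, \eqref{e:caps} forces $g_0\to0$, so $P_g\to1$ and the claim is trivial.
\end{proof}

The sum over $k$ in~\eqref{e:caps} is at most $CL^3\max_k2^kg_k^2$. To choose the $g_k$ we use the following bound, valid for $h\le3$, any bounded increasing slacks, and $t\le T$:
\begin{equation}\label{e:w}
\E_0w(t)\le T^{o(1)}\prod_{j\le h}\big(s_j+(1+t)^{-1/2}\big).
\end{equation}
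It is trivial for $t\le L^2$. For larger $t$, raise the slacks to $s_j'=s_j+L/\sqrt t$, which increases $w$. Couple this route with a stationary one. They agree at time $t$ if, for each $j$, stationary queue $j$ empties in the $j$th of $h$ equal parts of $[0,t]$. By Fact~\ref{f2}(a), this fails with probability at most $Ce^{-cL^2}$. In the stationary route $\Pb(Q_j=n)\le s_j'$ for every $n$, so
\[
\E w\le2s_1'\,\E(1+Q_2+\dots+Q_h)^{-2}\le CL\prod_{j\le h}s_j'.
\]
Here we summed over populations up to $T$ and bounded the remainder by $T^{-2}$. This proves~\eqref{e:w}.

\subsection{Fingerprinting in Bursts}
Alice's building block is a two-phase \emph{module}, run on one flow over a time interval. Its parameters are $T_1$, $b$, and $\beta$, with $1\le b\le T^{-\eta}\sqrt{T_1}$ and $0<\beta\le1$. The key contains a codeword $F$, a Poisson process of rate $1+1/b$. Put
\[
r=\frac b{1+b},\qquad\pi(n)=(1-\beta)\one\{n=0\}+\beta(1-r)r^n,\qquad p=\frac{\beta(1-r)}{1-\beta r}\le1 .
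\]
At an arrival, Alice either \emph{withholds}, releasing nothing, or \emph{forwards}, releasing her oldest packet.

The first phase has length $T_1$. Alice draws $\Theta$, which is zero with probability $1-\beta$ and otherwise exponential with mean $b$. If $\Theta>\sqrt{T_1}$, she forwards throughout the module. Otherwise she withholds at each arrival of this phase with probability $\Theta/T_1$.

In the second phase she keeps a counter $U$, initially the number of packets withheld in the first phase. While $U>0$, she withholds at every arrival and releases a packet at every point of $F$. While $U=0$, she tosses a coin at each arrival and withholds with probability $p$. The counter rises at each withholding and falls at each release caused by $F$. Thus $X-F$ is constant on any interval where $U>0$.

\begin{lem}\label{l2}
(a) The law of the module's output is within total variation $e^{-T^\eta}$ of a law whose relative entropy from unit-rate Poisson is at most $C\beta^2b^2/T_1$.

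(b) The law of $(X,U)$ is within total variation $o(1)$ of the following \emph{ideal model}. The output $X$ is unit-rate Poisson, continued independently beyond the module. The counter is the stationary solution of the second-phase rule run backward in time, with the points of $X$ as arrivals, an independent copy $F'$ of $F$ as codeword, and independent coins.
\end{lem}
\begin{proof}
Let $\bar\Theta=\Theta\one\{\Theta\le\sqrt{T_1}\}$. We change the model on $\{\Theta>\sqrt{T_1}\}$, an event of probability at most $e^{-T^\eta}$, so that the following always holds. Given $\Theta$, the first-phase output $X^{(1)}$ is Poisson with rate $1-\bar\Theta/T_1$, and the initial counter $U_0$ is an independent Poisson variable with mean $\Theta$. Then $U_0$ has law $\pi$.

The counter is a birth and death chain in detailed balance with $\pi$. Time reversal preserves its law, exchanges upward and downward jumps, and preserves the forwarding events at zero. It therefore exchanges arrivals and releases. This gives the backward description in (b), and shows that the second-phase output $X^{(2)}$ is unit-rate Poisson.

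The likelihood ratios of rates $1-\theta/T_1$ and $1-\theta'/T_1$ against rate one, over time $T_1$, have inner product $e^{\theta\theta'/T_1}$. So replacing $X^{(1)}$ by an independent unit-rate process costs relative entropy at most $\E\Theta^2/T_1=o(1)$. This proves (b). Taking two conditionally independent copies of $\Theta$ given $X^{(2)}$, and using $e^x\le1+2x$ on $[0,1]$, we also find that the $\chi^2$-divergence of the whole output from unit-rate Poisson is at most
\[
\frac2{T_1}\,\E\big[\E[\Theta\mid X^{(2)}]^2\big].
\]
It remains to bound the expectation by $C\beta^2b^2$. For $\beta>1/2$ this follows from $\E\Theta^2=2\beta b^2$.

For $\beta\le1/2$ we have $p\le2\beta/b$. The mean of $\Theta$ given $U_0=n$ is $(n+1)r$ for $n\ge1$ and $pr$ for $n=0$. Hence $\E[\Theta\mid X^{(2)}]\le2\E[U_0\mid X^{(2)}]+p$.

In the backward description, let $U^*\ge U$ be the counter obtained when every coin says to withhold. It is a stationary $M/M/1$ queue with mean $b$. If $U_0>0$, the busy period in progress began with a withholding at an arrival after which the walk ``arrivals minus codeword points'' never returned to its earlier level. There are exactly $U_0^*$ such arrivals, and they do not depend on the coins. Thus $\E[U_0\mid X,F']\le p(U_0^*)^2$. By Jensen's inequality,
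\[
\E\big[\E[U_0\mid X^{(2)}]^2\big]\le p^2\,\E(U_0^*)^4\le C\beta^2b^2 .\qedhere
\]
\end{proof}

Bob \emph{accepts} a codeword $F$ on an output $Y$ if there are integers $n,u$ and a time $u'$, with $0\le u\le u'\le T$, such that $D=n+F-Y$ satisfies
\[
1\le D\le b/4\ \text{ on }[u,u'],\qquad\int_u^{u'}D^{-2}dt\ge\Lambda .
\]
If all accepted codewords belong to one flow, he outputs that flow's index. Otherwise he guesses at random.

Assume now that $H\ge2$ and that at most two queues are saturated. Choose $y>\gamma_3$ and set
\begin{equation}\label{e:par}
b=T^{y+2\eta},\qquad\Omega=T^{2y+2\eta}.
\end{equation}
In the ideal model, let $\tau$ be a stopping time for the forward history of $X$, $F'$, the coins, and the clocks. Suppose that $Q_1(\tau)+Q_2(\tau)\le T^y$ and that the window $[\tau,\tau+\Omega]$ lies in the second phase. Let $N^\circ\ge Q_1+Q_2$ be the population that the first two queues would have if their clocks were independently thinned to rate one from $\tau$ on. Call $\tau$ \emph{regular} if, on the window,
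\[
N^\circ\le b/8,\qquad\int(T^y+N^\circ)^{-2}dt\ge\Lambda+1,\qquad\sup(X-F')-\inf(X-F')<bT^{-\eta/2}.
\]

\begin{lem}\label{l3}
(a) Suppose $X$ is within total variation $o(1)$ of unit-rate Poisson. Among $T^{O(1)}$ codewords independent of $X$ and of the clocks, w.h.p.\ Bob accepts none.

(b) Given the past, $\tau$ is regular with probability $1-o(1)$. Outside a single event of probability $o(1)$, Bob accepts the true codeword whenever some regular $\tau$ has $U(\tau+\Omega)\ge bT^{-\eta/2}$.

Both parts remain true if zero slacks are replaced by $T^{-1/2}$.
\end{lem}
\begin{proof}
(a) First let $Y$ be unit-rate Poisson. For $1\le D\le b/4$, the drift of $\sqrt D$ is at most
\[
-\tfrac14D^{-3/2}+\tfrac1{2b}D^{-1/2}\le-\tfrac18D^{-3/2}.
\]
So $\sqrt D\exp(\frac18\int D^{-2})$, stopped on leaving this range, is a supermartingale. For given $u$ and $D(u)$, acceptance has probability at most $\sqrt b\,e^{-\Lambda/8}$. A union bound gives $T^{O(1)}e^{-\Lambda/8}$ for all the codewords.

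Under $\Pb'$, the stationary route has Poisson output and starts empty with probability at least $cT^{-H/2}$. Conditioning on the empty start therefore leaves a bound that tends to zero. Fact~\ref{f2}(b) and the assumption on $X$ finish the proof.

(b) Since $\sqrt\Omega=bT^{-\eta}$ and $\Omega/b=bT^{-2\eta}$, the three conditions follow from Fact~\ref{f1}, Fact~\ref{f4}(c), and Doob's inequality, respectively. By Fact~\ref{f2}(c), w.h.p.\ $1+\sum_{j\ge3}Q_j\le T^y$ throughout $[0,T]$.

The third condition and the bound on $U(\tau+\Omega)$ keep $U$ positive on the window. So $X-F$ is constant there, and a suitable $n$ gives $D=1+X-Y\le T^y+N^\circ\le b/4$. Rounding $\tau$ up to an integer loses at most one from the integral of $D^{-2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{t1}}
\textbf{Construction}: If $H=1$, Bob appends a simulated queue with a large constant slack, which leaves $\alpha$ unchanged. Let $\nu=1-\gamma_1-\gamma_2>0$. Alice runs an independent module on each flow over $[0,T]$, with
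\[
T_1=T^{1-4\eta},\qquad y=\gamma_3+\eta,\qquad\beta=T^{-\nu+10\eta},
\]
and $b,\Omega$ as in~\eqref{e:par}. These values are admissible for small $\eta$, since $\gamma_3\le\gamma_2<1/2$.

\textbf{Analysis}: (\emph{Invisibility}) We have $\beta^2b^2/T_1=T^{-\alpha+30\eta}$. Relative entropy adds over flows, so Lemma~\ref{l2}(a) and Pinsker's inequality give invisibility when $30\eta<\alpha-a$.

(\emph{Reliability}) By Fact~\ref{f2}(b) we may replace a zero slack with $T^{-1/2}$. Lemma~\ref{l3}(a) excludes false codewords. We show in the ideal model that the true one is accepted w.h.p.

Call a time \emph{idle} if $Q_1=Q_2=0$. Put $G=b^2T^\eta=T^{2\gamma_3+7\eta}$. Let $\tau_1$ be the first idle time from $T_1$ on, and $\tau_{k+1}$ the first from $\tau_k+G$ on. We claim that $\tau_n\le T/2$ w.h.p., where $n=\lceil T^{\nu-9\eta}\rceil$.

The first two queues regenerate when they become idle. A cycle contains an exponential idle period of mean one. By Fact~\ref{f2}(a), its mean length is of order $T^{1-\nu}$. By Markov's inequality, the first $\lceil T^{\nu-\eta}\rceil$ cycles end before $T/2$ w.h.p. So w.h.p.\ the idle time in $[0,T/2]$ is at least $T^{\nu-\eta}/2$.

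By~\eqref{e:w} with $h=2$, an interval of length $t\in[1,T]$ that starts idle has expected idle time at most
\[
T^{o(1)}\,t\,(s_1+t^{-1/2})(s_2+t^{-1/2}).
\]
This is at most $T^{\nu-2\eta+o(1)}$ for $t=T_1$, and at most $T^{7\eta+o(1)}$ for $t=G$. Hence $[0,T_1]$ and the intervals $[\tau_k,\tau_k+G]$, $k\le n$, have expected idle time at most $T^{\nu-2\eta+o(1)}$ in total. If $\tau_n>T/2$, they cover all idle times in $[0,T/2]$. This proves the claim.

Let $U^k\le U$ be the backward counter started from zero at time $\tau_k+G$. Say that trial $k$ succeeds if $\tau_k$ is regular and $U^k(\tau_k+\Omega)\ge b$. These two conditions involve disjoint time intervals, and both are decided by time $\tau_k+G$.

The counters $U^k$ and $U$ agree at $\tau_k+\Omega$ unless $U^*$ stays positive on $[\tau_k+\Omega,\tau_k+G]$. By Fact~\ref{f2}(a), this has probability at most $Ce^{-cT^\eta}$. Also $\pi([b,\infty))=\beta r^{\lceil b\rceil}\ge\beta/3$ for large $T$. So each trial succeeds with conditional probability at least $\beta/4$. The probability that $\tau_n\le T/2$ and all $n$ trials fail is at most $e^{-n\beta/4}\le e^{-T^\eta/4}$. Lemma~\ref{l3}(b) now gives $\Pf\to0$.

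(\emph{Converse}) Apply Lemma~\ref{l1} with $h=\min\{H,3\}$ and
\begin{equation}\label{e:g}
g_k=T^\eta2^k\prod_{j\le h}(s_j+2^{-k/2}).
\end{equation}
By~\eqref{e:w} and Markov's inequality, $P_g\to0$. Since $h\le3$, the sequence $2^kg_k^2$ is nondecreasing, and its last term is $O(T^{\alpha+2\eta})$. So~\eqref{e:caps} holds when $2\eta<a-\alpha$, and $\Pf\to1$. \hfill$\square$

\section{Scenario 2: Exactly Two Queues Are Saturated}\label{s:two}
Here $\alpha=1-2\gamma_3$. The two saturated queues behave like a planar random walk, which comes back near the origin only after very long absences. Bob can read a fingerprint only if a sufficiently deep return occurs after Alice has built up a backlog. This event has a nontrivial limiting probability.

\begin{thm}\label{t2}
In the setting of Section~\ref{s:model}, suppose that exactly two queues are saturated, and let $m=\lfloor T^a\rfloor$. If $0<a<\alpha$, every invisible scheme has
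\[
\liminf\Pf\ge e^{1-\alpha/a},
\]
and some invisible scheme has $\Pf\to e^{1-\alpha/a}$. If $a\ge\alpha$, every invisible scheme has $\Pf\to1$.
\end{thm}

For a tolerated failure probability $\zeta$, the optimal exponent is therefore $\alpha/(1+\log(1/\zeta))$.

\begin{proof}
In this proof $N=Q_1+Q_2$.

\textbf{Construction}: Fix an integer $J$ and then a small $\eta$. For $0\le j\le J$ put
\[
x_j=\gamma_3+a/2+5\eta+j\delta,\qquad y_j=\gamma_3+2\eta+j\delta,\qquad t_j=T^{2x_j},
\]
where $\delta$ is chosen so that $x_J=1/2$. For small $\eta$ we have $\delta>2\eta$. On each flow and each interval $[t_j,t_{j+1}]$, Alice runs an independent module with $T_1=t_j$, $\beta=1$, and $y=y_j$ in~\eqref{e:par}. She forwards before $t_0$. The backlog left by a module stays in her buffer and is not counted by later modules.

\textbf{Analysis}: (\emph{Invisibility}) Every module has $b^2/T_1=T^{-a-2\eta}$. There are $Jm$ modules, so Lemma~\ref{l2}(a) gives invisibility.

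(\emph{Reliability}) Lemma~\ref{l3}(a) excludes false codewords, and we again use the ideal model. Suppose that $N\le T^{y_j}$ at some time in $[2t_j,t_{j+1}/2]$, and let $\tau$ be the first such time. Given the past, $U(\tau+\Omega)$ has law $\pi$, because it depends only on later data. As $\beta=1$, it exceeds $bT^{-\eta/2}$ w.h.p. So by Lemma~\ref{l3}(b), Bob accepts except with probability $o(1)$.

By Fact~\ref{f4}(a), the stage from $\sigma(x_j+\eta)$ to $\sigma(x_{j+1}-\eta)$ lies in $[2t_j,t_{j+1}/2]$ w.h.p. Apply Fact~\ref{f4}(b) to the successive stages. The strong Markov property gives
\[
\limsup\Pf\le\Big(1-\frac{\delta-2\eta}{a/2+\delta+2\eta}\Big)^J .
\]
As $\eta\downarrow0$, we have $\delta\to(\alpha-a)/(2J)$. As $J\to\infty$, the bound then tends to $e^{1-\alpha/a}$. Letting $J$ and $\eta$ vary slowly enough with $T$ gives one invisible scheme with $\limsup\Pf\le e^{1-\alpha/a}$.

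(\emph{Converse}) Fix $0<a'<\min\{a,\alpha\}$ and $2\eta<a-a'$. We apply Lemma~\ref{l1} with $h=\min\{H,3\}$. Call epoch $k$ \emph{late} if $2^k>T^{2\gamma_3+a'}$. For late epochs put
\[
n_k=(2^kT^{-a'})^{1/2},\qquad g_k=T^\eta/n_k.
\]
For the other epochs use~\eqref{e:g}. In both cases $2^kg_k^2\le CT^{a'+2\eta}$, so~\eqref{e:caps} holds.

Let $E$ be the event that $N>n_k$ throughout $I_k$ for every late $k$. On $E$, a late epoch has $w\le\one\{Q_1=0,Q_2>n_k\}(1+Q_2)^{-2}$. By Fact~\ref{f3}, the integral of this bound over $I_k$ has mean at most $C/n_k$. The other epochs are handled by~\eqref{e:w}. Markov's inequality gives $P_g\le1-\Pb_0(E)+o(1)$, and hence $\Pf\ge\Pb_0(E)-o(1)$.

To bound $\Pb_0(E)$, take $J$ large and now put $\delta=(\alpha-a')/(2J)$ and $x_j=\gamma_3+a'/2+j\delta$. By Fact~\ref{f4}(a), w.h.p.\ the stages $[\sigma(x_j),\sigma(x_{j+1})]$, $-1\le j\le J$, cover all late epochs, and every epoch that meets stage $j$ has $n_k\le T^{x_{j+2}-a'/2}$. By Fact~\ref{f4}(b), the conditional probability that $N$ falls to this level during stage $j$ tends to $\delta/(a'/2-\delta)$. Thus
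\[
\liminf\Pb_0(E)\ge\Big(1-\frac\delta{a'/2-\delta}\Big)^{J+2}.
\]
The right side tends to $e^{1-\alpha/a'}$ as $J\to\infty$. Finally let $a'\uparrow\min\{a,\alpha\}$.
\end{proof}

\section{Scenario 3: At Least Three Queues Are Saturated}\label{s:three}
With three saturated queues the population is transient, and no power of $T$ is achievable.

\begin{thm}\label{t3}
In the setting of Section~\ref{s:model}, suppose that $h\ge3$ queues are saturated. If $m\le(\log T)^a$ with $a<1$, some invisible scheme has $\Pf\to0$. If $m\ge(\log T)^a$ with $a>h/(h-2)$, every invisible scheme has $\Pf\to1$.
\end{thm}
\begin{proof}
\textbf{Construction}: We use sparse signaling, as in the square root law~\cite{bash}, with one symbol for each time scale. Let $t_k=4^k$, and use the $n=\Theta(L)$ blocks $[t_k,3t_k]$ with $\sqrt T\le t_k\le T/4$. Put $\xi=(\log L)^{1/4}$ and $\beta=L^{\eta-1}$, where $2\eta<1-a$.

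The codeword of a flow marks each block independently with probability $\beta$. Alice releases $X(t)=A(t-\psi(t))$. The lag $\psi$ is zero outside marked blocks. In a marked block it rises linearly from zero to $\xi\sqrt{t_k}$ at time $2t_k$, and then falls linearly to zero.

Bob flags block $k$ if $Y(2t_k)\le2t_k-\frac34\xi\sqrt{t_k}$. He accepts a codeword if at least $\beta n/2$ of its marked blocks are flagged.

\textbf{Analysis}: (\emph{Invisibility}) The blocks are independent. A marked block is Poisson with rates $1\mp\xi/\sqrt{t_k}$ on its two halves. So each block has $\chi^2$-divergence $\beta^2(e^{2\xi^2}-1)$ from unit-rate Poisson. The total relative entropy is at most $mn\beta^2e^{2\xi^2}\le L^{a-1+2\eta+o(1)}\to0$.

(\emph{Reliability}) Condition on the true codeword. In a marked block, $Y(2t_k)\le A(2t_k-\xi\sqrt{t_k})$. If block $k$ is unmarked, then $\psi\le\frac12\xi\sqrt{t_k}$ on $[0,2t_k]$, and we use~\eqref{e:low}. In either case the flag is wrong with probability at most $C/\xi^2$.

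W.h.p.\ the codeword has $(1+o(1))\beta n$ marks. By Markov's inequality, w.h.p.\ it is accepted and at most $n/100$ blocks are flagged. Given such flags, a Chernoff bound shows that an independent codeword is accepted with probability at most $e^{-c\beta n}=o(1/m)$.

(\emph{Converse}) Apply Lemma~\ref{l1} to the $h$ saturated queues, so that $\Gamma=1$. Put
\[
x=L^{1/(h-2)+\eta},\qquad n_k=\max\{1,2^{k/2}/x\},\qquad g_k=L^\eta x2^{-k/2}\ge L^\eta/n_k .
\]
The left side of~\eqref{e:caps} is $O(L^{h/(h-2)+4\eta})$, which is $o(m)$ for small $\eta$. It remains to show that $P_g\to0$.

Suppose $1+N<n_k$ at some time in $I_k$, which requires $n_k>1$. By Fact~\ref{f1}, with probability at least $1/2$ we then have $N\le Cn_k$ for a further time $n_k^2$. By Fact~\ref{f3}, the expected time after $2^{k-1}$ spent in this set is at most $Cn_k^h2^{k(1-h/2)}$. So the event has probability at most $Cx^{2-h}=o(1/L)$. Thus w.h.p.\ $w\le n_k^{-2}$ on $I_k$ for every $k$.

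For $n\ge1$ and any initial state, Fact~\ref{f3} for the first queue and for the first three queues gives
\[
\E_0\min\{w(t),n^{-2}\}\le
\begin{cases}Cn^{-2}t^{-1/2},&t\le n^2,\\ Ct^{-3/2}(1+\log(t/n^2)),&t>n^2.\end{cases}
\]
In the second case we split according to whether $1+Q_2+Q_3\le\sqrt t$. The integral over all $t$ is at most $C/n$. By Markov's inequality and the strong Markov property, $\int_0^\infty\min\{w,n^{-2}\}dt$ exceeds $2jC/n$ with probability at most $2^{-j}$. For $n=n_k$, it therefore exceeds $g_k$ with probability at most $Ce^{-cL^\eta}$. Summing over the epochs gives $P_g\to0$.
\end{proof}

\section{Discussion}\label{s:disc}
\subsection{Why Three Queues Matter}
The following heuristic explains $\alpha$. Invisibility allows a total packet delay of about $T^{3/2}/\sqrt m$ per flow. A burst with backlog $b$ lasts about $b^2$, and so uses $b^3$ of this allowance. Bob can read it if the route holds at most about $b$ packets, which has probability about $\prod_j\min\{1,s_jb\}$. Larger bursts pay off while more than three factors in this product are still growing. The best ratio of probability to cost is about $s_1s_2s_3$, and one readable burst per flow then requires $m\lesssim T^3(s_1s_2s_3)^2$.

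\subsection{Extension to Arbitrary Routes}
Three queues with slack $T^{-\gamma}$, $\gamma<1/2$, hold at most $3T^\gamma L^2$ packets w.h.p., and they limit Alice to the exponent $3-6\gamma$. No other way of delaying each flow separately gives a smaller exponent with comparable storage.

\begin{thm}\label{t4}
Let $0\le\gamma<1/2$. Replace the routes by independent copies of any channel that, for unit-rate Poisson input, w.h.p.\ satisfies $0\le X-Y\le T^\gamma$ on $[0,T]$. If $m\le T^a$ with $a<3-6\gamma$, some invisible scheme has $\Pf\to0$.
\end{thm}
\begin{proof}
\textbf{Construction}: Use one module per flow, with $T_1=T/2$, $y=\gamma$ in~\eqref{e:par}, and $\beta=T^{2\gamma-1+6\eta}$. Divide the second phase into blocks of length $G=b^2T^\eta$, each starting with a window of length $\Omega$. Bob accepts $F$ if $F-Y$ oscillates by at most $T^\gamma$ on some window. This is the bounded-memory test from stepping-stone detection~\cite{ht}.

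\textbf{Analysis}: (\emph{Invisibility}) Lemma~\ref{l2}(a) applies, since $\beta^2b^2/T_1=2T^{6\gamma-3+16\eta}=o(1/m)$ for small $\eta$.

(\emph{Reliability}) Use the trials from the proof of Theorem~\ref{t1}, one per block, keeping only the third condition of regularity. They succeed independently, each with probability at least $\beta/4$, and $\beta T/G=T^\eta$. So w.h.p.\ $X-F$ is constant on some window, and the true codeword is accepted.

For a false codeword, condition on $Y$ and divide a window into $\lfloor T^\eta\rfloor$ equal pieces. On each piece the codeword's increment is Poisson with mean at least $T^{2\gamma+\eta}$. It lies within $T^\gamma$ of the increment of $Y$ with probability at most $1/2$. So the window passes the test with probability at most $2^{-\lfloor T^\eta\rfloor}$, and a union bound finishes the proof.
\end{proof}

\subsection{Scope of the Results}
The results do not contradict~\cite{source}, whose guarantee concerns fixed loads below one. They show that no guarantee of order $T/\log T$ holds uniformly in the load: for three equal queues with slack $T^{-\gamma}$, it fails when $1/3<\gamma<1/2$. A slack of $o(T^{-1/2})$ may be treated as zero, since it changes the law of a clock by $o(1)$ in total variation.

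We have not treated interfering flows, slacks of order exactly $T^{-1/2}$, or routes whose length grows with $T$. The converses assume that Bob decodes each flow separately and that Alice has no feedback from the queues. The exact power of $\log T$ in Scenario~3 remains open.

\section{Conclusion}\label{s:con}
For Poisson flows that are decoded separately after initially empty exponential queues without cross traffic, we found the optimal exponent of the number of invisibly fingerprintable flows. It depends on the route only through the three slowest queues. With at most one saturated queue there is a sharp threshold at $T^{\alpha+o(1)}$. With two, the threshold is replaced by the failure curve $e^{1-\alpha/a}$. With three or more, only polylogarithmically many flows can be fingerprinted.

\begin{thebibliography}{99}
\bibitem{hb} A.~Houmansadr and N.~Borisov, ``The need for flow fingerprints to link correlated network flows,'' in \emph{Privacy Enhancing Technologies Symp.}, 2013.
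\bibitem{source} R.~Soltani, D.~Goeckel, D.~Towsley, and A.~Houmansadr, ``Towards provably invisible network flow fingerprints,'' in \emph{Asilomar Conf. Signals, Systems, and Computers}, 2017. arXiv:1711.10079.
\bibitem{journal} R.~Soltani, D.~Goeckel, D.~Towsley, and A.~Houmansadr, ``Fundamental limits of invisible flow fingerprinting,'' \emph{IEEE Trans. Inf. Forensics Security}, vol.~15, 2020. arXiv:1809.08514.
\bibitem{av} V.~Anantharam and S.~Verd\'u, ``Bits through queues,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~1, 1996.
\bibitem{poisson} R.~Soltani, D.~Goeckel, D.~Towsley, and A.~Houmansadr, ``Covert communications on Poisson packet channels,'' in \emph{Allerton Conf.}, 2015. arXiv:1610.00381.
\bibitem{sv} R.~Sundaresan and S.~Verd\'u, ``Capacity of queues via point-process channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~6, 2006.
\bibitem{mom} P.~Mom\v{c}ilovi\'c, ``Mismatch decoding of a compound timing channel,'' in \emph{Allerton Conf.}, 2006.
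\bibitem{mu} P.~Mukherjee and S.~Ulukus, ``Covert bits through queues,'' arXiv:1608.04727, 2016.
\bibitem{cao} J.~Cao, G.~Cheng, and G.~Liu, ``A queueing-stability criterion for causal IPD-QIM network flow watermarking,'' arXiv:2607.14954, 2026.
\bibitem{em} I.~Ezzeddine and P.~Moulin, ``Achievable rates for queue-based timing stegocodes,'' in \emph{IEEE Information Theory Workshop}, 2009.
\bibitem{weber} R.~R. Weber, ``The interchangeability of $\cdot/M/1$ queues in series,'' \emph{J. Appl. Probab.}, vol.~16, 1979.
\bibitem{kelly} F.~P. Kelly, \emph{Reversibility and Stochastic Networks}. Cambridge University Press, 2011.
\bibitem{nash} J.~Nash, ``Continuity of solutions of parabolic and elliptic equations,'' \emph{Amer. J. Math.}, vol.~80, 1958.
\bibitem{woess} W.~Woess, \emph{Random Walks on Infinite Graphs and Groups}. Cambridge University Press, 2000.
\bibitem{vw} S.~R.~S. Varadhan and R.~J. Williams, ``Brownian motion in a wedge with oblique reflection,'' \emph{Comm. Pure Appl. Math.}, vol.~38, 1985.
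\bibitem{bremaud} P.~Br\'emaud, \emph{Point Processes and Queues: Martingale Dynamics}. Springer, 1981.
\bibitem{bash} B.~Bash, D.~Goeckel, and D.~Towsley, ``Limits of reliable communication with low probability of detection on AWGN channels,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~31, 2013.
\bibitem{ht} T.~He and L.~Tong, ``Detecting encrypted stepping-stone connections,'' \emph{IEEE Trans. Signal Process.}, vol.~55, no.~5, 2007.
\end{thebibliography}
\end{document}
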